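\documentclass[onefignum,onetabnum]{siamonline220329}
\usepackage{amsmath,amssymb}
\newsiamremark{remark}{Remark}
\newsiamthm{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\mmd}{\mathrm{MMD}}
\newcommand{\ot}{\mathrm{OT}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}

\title{Sharp Convergence Rates and Exact Penalization for the Symmetric MMD Relaxation of Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An invertible map between two distributions can be learned by adding to its transport cost a maximum mean discrepancy (MMD) penalty of weight $\lambda$ in both directions. Xiong, Ding and Zhang showed that the penalized value tends to the optimal transport value as $\lambda\to\infty$ if the optimal map is a diffeomorphism. We determine the speed of this convergence, with no regularity assumption on the optimal map. For the quadratic cost in dimension $d\ge2$ and densities bounded in $L^r$, the worst-case error of the value is of exact order $h_\lambda^{2-1/r}$, and the worst-case squared $L^2$ error of nearly minimizing maps is of exact order $h_\lambda^{1-1/r}$. Here $h_\lambda=\log\log\lambda/\log\lambda$ for Gaussian kernels, $1/\log\lambda$ for inverse multiquadrics, and $\lambda^{-2/(2s-3)}$ for Sobolev kernels of order $s>3/2$. At $s=3/2$ the error is $\exp(-\Theta(\lambda^2))$, and for $s<3/2$ one finite weight is exact for all densities. We also show that the symmetric problem over diffeomorphisms splits into two convex problems, and we characterize when the penalty is exact.
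\end{abstract}

\begin{keywords}
Optimal Transport, Maximum Mean Discrepancy, Exact Penalty, Convergence Rate.
\end{keywords}

\begin{MSCcodes}
49Q22, 46E22, 41A25
\end{MSCcodes}

\section{Introduction}\label{sec:intro}
Generative modeling and domain adaptation often call for a map that carries one distribution $p$ to another distribution $q$. Optimal transport (OT) selects the cheapest such map \cite{villani,santambrogio}. The constraint $T_\sharp p=q$ is hard to impose on a neural network, so it is commonly replaced by a penalty. The maximum mean discrepancy (MMD) \cite{gretton} is a convenient choice because it is easily estimated from samples. The penalty introduces a bias, and the size of that bias decides how large its weight must be.

The SyMOT-Flow model of Xiong, Ding and Zhang \cite{xiong} applies this idea to an invertible map and its inverse together. The main theorem of \cite[Section 4]{xiong} states that the penalized value $\ot_\lambda(p,q)$ converges to the symmetric transport value $\ot(p,q)$ as $\lambda\to\infty$, assuming that the optimal map is a diffeomorphism. Saito and Nakano \cite{saito} later proved convergence for a one-directional squared MMD penalty, with quadratic cost and an absolutely continuous source. Manupriya, Nath and Jawanpuria \cite{manupriya} obtained duality, and convergence for metric costs, when both marginals of a plan are penalized. These convergence theorems give no rate in $\lambda$.

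Quantitative results exist for neighboring problems. Alfonsi et al.\ \cite{alfonsi} proved one-dimensional rates for transport under finitely many moment constraints. Vayer and Gribonval \cite{vayer} bounded Wasserstein distances by powers of the MMD on classes of regular measures, to which $T_\sharp p$ need not belong. Dual estimators of smooth transport maps are analyzed in \cite{vacher,divol}.

In this paper we find the exact order of the bias. Let the cost be quadratic, let $T^\star$ be the optimal map, and let $p,q$ range over densities bounded in $L^r$, $1\le r\le\infty$. Theorems \ref{thm:upper} and \ref{thm:lower} show that, in the worst case,
\begin{equation}\label{eq:main}
\ot(p,q)-\ot_\lambda(p,q)\asymp h_\lambda^{2-1/r},\qquad
\|T-T^\star\|_{L^2(p)}^2\asymp h_\lambda^{1-1/r}
\end{equation}
for nearly minimizing maps $T$, where $h_\lambda$ is given in Table \ref{tab:h}. For $r=\infty$, one explicit pair attains the rate of the value for all large $\lambda$ (Theorem \ref{thm:fixed}). The upper bound on the value holds for every $C^2$ cost. We also obtain the sharp rate of the value for the squared penalty used in training (Corollary \ref{cor:squared}).

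\begin{table}[htbp]
\centering
\caption{The resolution $h_\lambda$. At $s=3/2$, \eqref{eq:main} holds with different constants $a>0$ in the upper and lower bounds.}\label{tab:h}
\begin{tabular}{lll}
\hline
Kernel class & Example & $h_\lambda$\\
\hline
(S), $s<3/2$ & rough Mat\'ern, $d=2$ & $0$\\
(S), $s=3/2$ & $e^{-|x-y|}$, $d=2$ & $e^{-a\lambda^2}$\\
(S), $s>3/2$ & all other Mat\'ern kernels & $\lambda^{-2/(2s-3)}$\\
(A) & inverse multiquadric & $1/\log\lambda$\\
(G) & sums of Gaussians & $\log\log\lambda/\log\lambda$\\
\hline
\end{tabular}
\end{table}

Unlike the relaxation in \cite{manupriya}, the symmetric problem is not convex, and it ties a map to its inverse. We prove that this tie has no effect on the value when $d\ge2$ (Theorem \ref{thm:split}). The upper bounds then come from approximating a Kantorovich potential from below by functions of small kernel norm. The threshold $3/2$ is the Sobolev regularity of a kink in a semiconcave function.

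Section \ref{sec:def} fixes notation and gives two lemmas. Section \ref{sec:model} describes and decouples the relaxed problem. Section \ref{sec:theory} proves the rates, Section \ref{sec:examples} constructs the examples that attain them, and Section \ref{sec:conclusion} concludes.

\section{Definitions and Lemmas}\label{sec:def}
Throughout, $d\ge2$ and $\Omega\subset\R^d$ is compact and convex with nonempty interior. It lies in a centered ball $B_R$ with $R\ge1$. We let $p,q$ be probability measures on $\Omega$ and identify a measure with its density when it has one. The set of diffeomorphisms of $\Omega$ that are smooth up to the boundary is $\TT$. We write
\[
\Delta_zf(x)=f(x+z)+f(x-z)-2f(x),
\]
and normalize Fourier transforms by $f(x)=\int e^{i\xi\cdot x}\hat f(\xi)\,d\xi$. Constants $C$ may change from line to line, and $\asymp$ means that a ratio is bounded above and below by positive constants.

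\subsection{Maximum Mean Discrepancy (MMD)}
Let $k$ be a continuous positive definite kernel on $\Omega$ with reproducing kernel Hilbert space $\HH$. Then
\[
\mmd(\mu,\nu)=\sup_{\|f\|_\HH\le1}\int f\,d(\mu-\nu)=\Big(\iint k\,d(\mu-\nu)\,d(\mu-\nu)\Big)^{1/2}
\]
is continuous under weak convergence. The kernel is \emph{characteristic} if $\mmd(\mu,\nu)=0$ forces $\mu=\nu$.

\begin{definition}[Kernel classes]\label{def:kernels}
Let $k(x,y)=\int e^{i\xi\cdot(x-y)}\Lambda(\xi)\,d\xi$ with $\Lambda$ positive, even and integrable. We say that $k$ is of class
\begin{itemize}
\item[(S)] if $\Lambda(\xi)\asymp(1+|\xi|^2)^{-s}$ for some order $s>d/2$;
\item[(A)] if $\int e^{b_0|\xi|}\Lambda\,d\xi<\infty$ and $\Lambda(\xi)\ge C^{-1}e^{-b_1|\xi|}$ for some $b_0,b_1>0$;
\item[(G)] if $k$ is a finite positive combination of Gaussians $e^{-|x-y|^2/(2\ell^2)}$.
\end{itemize}
\end{definition}

For such kernels, $\|f\|_\HH^2$ is the least value of $\int|\hat f|^2/\Lambda$ over all extensions of $f$ to $\R^d$ \cite[Chapter 10]{wendland}. We identify $f\in\HH$ with its minimal extension when needed.

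\subsection{Optimal Transport (OT)}
Let $c$ be a continuous cost on $\R^d\times\R^d$. The \emph{quadratic cost} is $\frac12|x-y|^2$. Let $W$ be the least value of $\int c\,d\pi$ over couplings $\pi$ of $p$ and $q$. For $g\in C(\Omega)$, $x\in\R^d$ and $y\in\Omega$, put
\[
g^c(x)=\min_{z\in\Omega}\,[c(x,z)-g(z)],\qquad D_g(x,y)=c(x,y)-g^c(x)-g(y)\ge0.
\]
Kantorovich duality \cite[Chapter 1]{santambrogio} states that $W=\max_{g\in C(\Omega)}[\int g^c\,dp+\int g\,dq]$. We call a maximizer a \emph{forward potential}. \emph{Backward} objects are defined by exchanging $p$ with $q$ and $c(x,y)$ with $c(y,x)$, which leaves $W$ unchanged.

For the quadratic cost, let $T_g=\id-\nabla g^c$. If $p$ has a density and $g$ is a forward potential, then $T_g$ is the Brenier map $T^\star$, which induces the unique optimal plan. The backward Brenier map is denoted by $S^\star$. Finally, $\Pi(p)$ is the set of probability measures $\pi$ on $\Omega^2$ with first marginal $p$, and $\pi_2$ is the second marginal.

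\begin{lemma}\label{lem:potential}
If $c$ is $C^2$, some forward potential extends to a $K$-Lipschitz function $\psi$ on $\R^d$, supported in $B_{2R}$, such that $\psi-\frac K2|\cdot|^2$ is concave. The constant $K$ depends only on $c$, $R$ and $d$.
\end{lemma}
\begin{proof}
If $g$ is a forward potential, so is $y\mapsto\min_{x\in\Omega}[c(x,y)-g^c(x)]$. On $B_{2R}$ this function is a minimum of functions with uniformly bounded first and second derivatives, so it is Lipschitz and semiconcave. Subtract its value at $0$ and multiply by a fixed nonnegative cutoff in $C_c^\infty(B_{2R})$ that equals $1$ on $B_R$. The product rule bounds the distributional Hessian from above.
\end{proof}

The next estimate turns a small value of $D_g$ into closeness to $T_g$. For plans with exact marginals it is due to Ruan \cite[Corollary 1]{ruan}, who credits the case $r=\infty$ to M\'erigot; see \cite{li} for Lipschitz maps. We need an arbitrary $g$ and a free second marginal, so we include a proof.

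\begin{lemma}\label{lem:gap}
Let $c$ be quadratic, $p\in L^r$ with $1<r\le\infty$, and $\theta=1-1/r$. For all $g\in C(\Omega)$ and $\pi\in\Pi(p)$,
\[
\int|y-T_g(x)|\,d\pi\le C(d,R)\,\|p\|_{L^r}^{1/(1+\theta)}\Big(\int D_g\,d\pi\Big)^{\theta/(1+\theta)}.
\]
\end{lemma}
\begin{proof}
The function $u=\frac12|\cdot|^2-g^c$ is a maximum of affine functions with slopes in $\Omega$. It is therefore convex and $R$-Lipschitz, and $T_g=\nabla u$. Let $t>0$ and let $v=\pm e_j$ be a coordinate direction. At a point $x$ of differentiability,
\[
0\le D_g(x+tv,y)=D_g(x,y)+u(x+tv)-u(x)-tv\cdot y
\]
and $tv\cdot\nabla u(x)\ge u(x)-u(x-tv)$. Hence
\[
t\,|y_j-\partial_ju(x)|\le D_g(x,y)+\Delta_{te_j}u(x).
\]
We have $0\le\Delta_{te_j}u\le2Rt$. On each line parallel to $e_j$, the measure $u''$ has mass at most $2R$, so $\Delta_{te_j}u$ has integral at most $2Rt^2$. Thus $\|\Delta_{te_j}u\|_{L^1(\Omega)}\le Ct^2$, and H\"older's inequality gives $\int\Delta_{te_j}u\,dp\le C\|p\|_{L^r}t^{1+\theta}$. The integral to be estimated is then at most $C(t^{-1}\int D_g\,d\pi+\|p\|_{L^r}t^\theta)$. Optimize over $t>0$.
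\end{proof}

\section{The Relaxed Problem}\label{sec:model}
\subsection{Loss function}
Following \cite{xiong}, for $T\in\TT$ and $\lambda>0$ let
\begin{align*}
d_\mmd(T)&=\mmd(T_\sharp p,q)+\mmd(p,T^{-1}_\sharp q),\\
L_\lambda(T)&=\int c(x,T(x))\,dp(x)+\int c(T^{-1}(y),y)\,dq(y)+\lambda\,d_\mmd(T).
\end{align*}
We compare
\[
\ot_\lambda(p,q)=\inf_{T\in\TT}L_\lambda(T)\qquad\text{with}\qquad\ot(p,q)=2W.
\]
If a diffeomorphism induces an optimal plan, as assumed in \cite{xiong}, then $2W$ is the symmetric Monge value considered there. We assume neither this nor the existence of a minimizer of $L_\lambda$.

The forward half of the loss has the convex relaxation
\[
F_\lambda(\pi)=\int c\,d\pi+\lambda\,\mmd(\pi_2,q),\qquad V_\lambda=\min_{\pi\in\Pi(p)}F_\lambda(\pi)\le W.
\]
Let $F'_\lambda$ and $V'_\lambda$ be the backward versions. Then
\begin{equation}\label{eq:halves}
L_\lambda(T)=F_\lambda\big((\id,T)_\sharp p\big)+F'_\lambda\big((\id,T^{-1})_\sharp q\big)\ge V_\lambda+V'_\lambda.
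\end{equation}
The following duality is the one-marginal form of the duality theorem of \cite{manupriya}; see also \cite[Appendix D]{caucheteux}.

\begin{lemma}\label{lem:dual}
We have $V_\lambda=\max_{\|g\|_\HH\le\lambda}[\int g^c\,dp+\int g\,dq]$. Every maximizer $g$ satisfies $\int D_g\,d\pi\le F_\lambda(\pi)-V_\lambda$ for all $\pi\in\Pi(p)$.
\end{lemma}
\begin{proof}
The value $F_\lambda(\pi)$ is the maximum over $\|g\|_\HH\le\lambda$ of
\[
\int c\,d\pi+\int g\,d(q-\pi_2)=\int D_g\,d\pi+\int g^c\,dp+\int g\,dq.
\]
The left side is affine and weakly continuous in each of $\pi$ and $g$, and both range over weakly compact convex sets. By the minimax theorem we may exchange minimum and maximum. A measurable selection of minimizers in the definition of $g^c$ gives $\min_\pi\int D_g\,d\pi=0$. Both claims follow.
\end{proof}

\subsection{Decoupling the two directions}
Approximation of a single map by diffeomorphisms in $L^p$ is classical \cite{brenier}. We need to prescribe the limits of a map and of its inverse independently.

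\begin{lemma}\label{lem:diffeo}
Suppose that $p$ and $q$ have no atoms and give no mass to $\partial\Omega$. For any $\pi\in\Pi(p)$ and $\pi'\in\Pi(q)$ there are $T_j\in\TT$ with $(\id,T_j)_\sharp p\to\pi$ and $(\id,T_j^{-1})_\sharp q\to\pi'$ weakly.
\end{lemma}
\begin{proof}
Plans induced by Borel maps are weakly dense among the plans with a given atomless first marginal \cite[Theorem 1.32]{santambrogio}. A Borel map into $\Omega$ is an $L^1$ limit of continuous maps, which we may project onto the convex set $\Omega$. So it suffices, given continuous $P,P':\Omega\to\Omega$ and $\eps>0$, to find $T\in\TT$ with
\begin{equation}\label{eq:joint}
\|T-P\|_{L^1(p)}+\|T^{-1}-P'\|_{L^1(q)}\le C\eps.
\end{equation}

Take a fine cubic grid whose hyperplanes are $(p+q)$-null, and let $O_1,\dots,O_N$ be its open cells that lie in $\Omega$. We may assume that they have diameter less than $\eps$ and that $P,P'$ oscillate by at most $\eps$ on each. We may also choose closed cubes $Q_i\subset O_i$, with centers $z_i$, whose union has mass at least $1-\eps$ under both $p$ and $q$. Let $X$ be a smooth vector field with compact support $\Sigma\subset\bigcup O_i$ and with $X(x)=z_i-x$ on $Q_i$. Its flow $\Phi_t$ converges to $z_i$ uniformly on $Q_i$ as $t\to\infty$.

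The open set $\operatorname{int}\Omega\setminus\Sigma$ meets every $O_i$, so it comes within distance less than $2\eps$ of every point of $\Omega$. Choose $2N$ distinct points $a_i,b_i$ in it with $|a_i-P(z_i)|<2\eps$ and $|b_i-P'(z_i)|<2\eps$. On a connected manifold of dimension at least two, compactly supported diffeomorphisms act transitively on ordered tuples of distinct points \cite{michor}. Hence some $\Psi\in\TT$ satisfies $\Psi(z_i)=a_i$ and $\Psi(b_i)=z_i$ for all $i$.

Put $T=\Phi_{-t}\circ\Psi\circ\Phi_t$. On $Q_i$ we have $\Psi\circ\Phi_t\to a_i$ uniformly, and every $\Phi_{-t}$ is the identity off $\Sigma$. Thus $T\to a_i$ uniformly on $Q_i$. In the same way $T^{-1}=\Phi_{-t}\circ\Psi^{-1}\circ\Phi_t\to b_i$ on $Q_i$. This gives \eqref{eq:joint} for large $t$.
\end{proof}

\begin{theorem}\label{thm:split}
Let $c$ and $k$ be continuous, and let $p,q$ be as in Lemma \ref{lem:diffeo}.
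\begin{itemize}
\item[(i)] For every $\lambda>0$, $\ot_\lambda(p,q)=V_\lambda+V'_\lambda\le\ot(p,q)$.
\item[(ii)] $\ot_\lambda(p,q)=\ot(p,q)$ if and only if the ball $\{\|g\|_\HH\le\lambda\}$ contains a forward potential and a backward potential.
\item[(iii)] If $k$ is characteristic, then $\ot_\lambda(p,q)\to\ot(p,q)$ as $\lambda\to\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
For (i), apply Lemma \ref{lem:diffeo} to minimizers of the weakly continuous functionals $F_\lambda$ and $F'_\lambda$, and use \eqref{eq:halves}. By (i), equality in (ii) means $V_\lambda=V'_\lambda=W$, so (ii) follows from Lemma \ref{lem:dual}. For (iii), minimizers $\pi^\lambda$ of $F_\lambda$ satisfy $\mmd(\pi^\lambda_2,q)\le C/\lambda$. Each of their weak cluster points therefore couples $p$ and $q$, and $\liminf V_\lambda\ge W$. The same holds for $V'_\lambda$.
\end{proof}

Part (ii) is an instance of the classical principle that a norm penalty is exact once its weight reaches the norm of a multiplier. For smooth data and Sobolev kernels it shows that the limit in \cite{xiong} is reached at a finite weight.

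\begin{corollary}\label{cor:exact}
Let $c$ be smooth and $k$ be of class (S). Suppose that $p$ has support $\Omega$ and that some $T\in\TT$ induces an optimal plan. Then $\ot_\lambda(p,q)=L_\lambda(T)=\ot(p,q)$ for all large $\lambda$.
\end{corollary}
\begin{proof}
Take $\psi$ from Lemma \ref{lem:potential}. By continuity, $D_\psi(x,T(x))=0$ on $\Omega$. Hence $\nabla\psi(y)=(\nabla_yc)(T^{-1}(y),y)$ for almost every $y\in\Omega$, and all derivatives of $\psi$ are bounded in the interior of $\Omega$. By the Sobolev extension theorem, $\psi|_\Omega\in\HH$. The same holds backward, so $V_\lambda=V'_\lambda=W$ for large $\lambda$. Now use \eqref{eq:halves} and $L_\lambda(T)=2W$.
\end{proof}

\section{Theoretical Analysis}\label{sec:theory}
We now bound the error when the potentials need not lie in $\HH$.

\begin{assumption}\label{ass:k}
The cost is $C^2$, the kernel belongs to one of the classes of Definition \ref{def:kernels}, and $h_\lambda$ is given by Table \ref{tab:h}. For $s=3/2$, the constant $a$ is sufficiently small in terms of $\Omega$, $k$ and $c$.
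\end{assumption}

\begin{assumption}\label{ass:p}
Let $1\le r\le\infty$ and $\theta=1-1/r$. If $r>1$, then $p$ and $q$ have densities of $L^r$ norm at most $M$. If $r=1$, they are arbitrary probability measures.
\end{assumption}

The main step is an approximation from below. Its sign lets us discard the term that involves $T_\sharp p$, for which no density bound is available.

\begin{lemma}\label{lem:approx}
Under Assumption \ref{ass:k}, let $\psi$ be as in Lemma \ref{lem:potential}. For $\lambda\ge\lambda_0$ there are $g\in\HH$ and $b\in\R$ such that $\omega=\psi-g-b$ satisfies
\[
\|g\|_\HH\le\lambda/2,\qquad 0\le\omega\le Ch_\lambda\ \text{ on }\Omega,\qquad\int_\Omega\omega\,dy\le Ch_\lambda^2.
\]
The constants $C$ and $\lambda_0$ depend only on $\Omega$, $k$ and $c$.
\end{lemma}
\begin{proof}
\emph{Step 1: second differences.} We have $|\Delta_z\psi|\le2K|z|$ and $\Delta_z\psi\le K|z|^2$. Also $\Delta_z\psi$ has integral zero and is supported in a set of measure at most $3|B_{2R}|$. Therefore
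\begin{equation}\label{eq:second}
\|\Delta_z\psi\|_{L^1}=2\int(\Delta_z\psi)_+\le C|z|^2,\qquad\|\Delta_z\psi\|_{L^2}^2\le C|z|^3.
\end{equation}
By Plancherel's theorem, $\int(1-\cos\xi\cdot z)^2|\hat\psi|^2\,d\xi\le C|z|^3$. Taking $z=2^{-j}e_i$ and summing over $i$ gives
\begin{equation}\label{eq:dyadic}
\int_{2^j\le|\xi|_\infty<2^{j+1}}|\hat\psi|^2\,d\xi\le C2^{-3j},\qquad j\ge0.
\end{equation}
In class (S) with $s<3/2$ this yields $\|\psi\|_\HH\le C$, and we take $g=\psi$, $b=0$.

\emph{Step 2: smoothing.} Fix an even Schwartz probability density $\rho$ with $\hat\rho$ supported in the unit ball. For $0<h\le1/2$ let $\psi_h(y)=\int\psi(y-hz)\rho(z)\,dz$. Then $\psi_h-\psi=\frac12\int\Delta_{hz}\psi\,\rho(z)\,dz$, so Step 1 gives
\begin{equation}\label{eq:smooth}
\psi_h-\psi\le Ch^2,\qquad\|\psi_h-\psi\|_{L^\infty}\le Ch,\qquad\|\psi_h-\psi\|_{L^1}\le Ch^2.
\end{equation}
Moreover $|\hat\psi_h|\le|\hat\psi|\,\mathbf 1_{\{|\xi|\le1/h\}}$. In classes (S) and (A) take $g=\psi_h$. By \eqref{eq:dyadic} and the lower bounds on $\Lambda$,
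\[
\|g\|_\HH^2\le
\begin{cases}
C\log(1/h)&\text{in class (S) with }s=3/2,\\
Ch^{3-2s}&\text{in class (S) with }s>3/2,\\
Ce^{b_1/h}&\text{in class (A).}
\end{cases}
\]

\emph{Step 3: Gaussian kernels.} The Fourier bound would only give $e^{C/h^2}$ here, so we use that $\Omega$ is bounded. Let $\ell$ be the width of one Gaussian in $k$. Expanding $e^{x\cdot y/\ell^2}$ in its power series, as in \cite{steinwart}, shows that
\[
g(y)=e^{-|y|^2/(2\ell^2)}\sum_{|\beta|\le N}a_\beta y^\beta
\quad\text{satisfies}\quad
\|g\|_\HH^2\le C\sum_{|\beta|\le N}\beta!\,\ell^{2|\beta|}a_\beta^2.
\]
The function $\psi_h$ is entire, with $|\psi_h(z)|\le Ch^{-d}e^{|z|/h}$ on $\mathbb C^d$. Let $a_\beta$ be the Taylor coefficients of $e^{z\cdot z/(2\ell^2)}\psi_h(z)$ at $0$. Cauchy's estimate on the polydisc of radius $2R$ gives $|a_\beta|\le e^{C/h}(2R)^{-|\beta|}$. So on $\Omega$,
\[
|g-\psi_h|\le e^{C/h}\sum_{|\beta|>N}2^{-|\beta|}\le h^2
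\]
for $N=\lceil C'/h\rceil$ with $C'$ large. Since $\beta!\le N!$, we obtain $\|g\|_\HH\le\exp(Ch^{-1}\log(1/h))$.

\emph{Step 4: choice of $h$.} Take $h=h_\lambda$ when $s=3/2$, and otherwise $h=C_1h_\lambda$ with $C_1$ large. In each case the bounds above give $\|g\|_\HH\le\lambda/2$ for large $\lambda$. The estimates \eqref{eq:smooth} hold on $\Omega$ with $g$ in place of $\psi_h$. It remains to take $b=-Ch^2$.
\end{proof}

\begin{theorem}[Convergence rates]\label{thm:upper}
Under Assumptions \ref{ass:k} and \ref{ass:p} there are $C$ and $\lambda_0$, depending only on $\Omega$, $k$, $c$ and $M$, such that for $\lambda\ge\lambda_0$,
\begin{equation}\label{eq:value}
\ot(p,q)-\ot_\lambda(p,q)\le Ch_\lambda^{1+\theta}.
\end{equation}
If $\eps\ge0$ and $T\in\TT$ satisfies $L_\lambda(T)\le\ot(p,q)+\eps$, then
\begin{equation}\label{eq:feas}
\lambda\,d_\mmd(T)\le C\big(h_\lambda^{1+\theta}+\eps\big).
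\end{equation}
If in addition $c$ is quadratic and $r>1$, then
\begin{equation}\label{eq:map}
\|T-T^\star\|_{L^2(p)}^2+\|T^{-1}-S^\star\|_{L^2(q)}^2\le C\big(h_\lambda^{\theta}+\eps^{\theta/(1+\theta)}\big).
\end{equation}
\end{theorem}
\begin{proof}
Take $\psi$, $g$ and $\omega$ from Lemma \ref{lem:approx}. If $r>1$, H\"older's inequality gives
\[
\int\omega\,dq\le M\|\omega\|_{L^\infty(\Omega)}^{1-\theta}\|\omega\|_{L^1(\Omega)}^{\theta}\le Ch_\lambda^{1+\theta}.
\]
For $r=1$ the final bound follows from $\omega\le Ch_\lambda$. For every $\pi\in\Pi(p)$,
\begin{align*}
F_\lambda(\pi)-W&=\int D_\psi\,d\pi+\int(g+\omega)\,d(\pi_2-q)+\lambda\,\mmd(\pi_2,q)\\
&\ge\int D_\psi\,d\pi+\frac\lambda2\,\mmd(\pi_2,q)-Ch_\lambda^{1+\theta},
\end{align*}
because $\|g\|_\HH\le\lambda/2$ and $\int\omega\,d\pi_2\ge0$. Add the backward inequality, with $D'$ the backward counterpart of $D_\psi$. By \eqref{eq:halves}, every $T\in\TT$ satisfies
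\begin{multline*}
\int D_\psi(x,T(x))\,dp+\int D'(y,T^{-1}(y))\,dq+\frac\lambda2\,d_\mmd(T)\\
\le L_\lambda(T)-\ot(p,q)+Ch_\lambda^{1+\theta}.
\end{multline*}
The three terms on the left are nonnegative, which proves \eqref{eq:value} and \eqref{eq:feas}. For \eqref{eq:map}, apply Lemma \ref{lem:gap} in each direction and use $|y-y'|^2\le2R|y-y'|$ on $\Omega$.
\end{proof}

\begin{remark}
If $p,q$ have densities, then $\ot_\lambda\le\ot$ by Theorem \ref{thm:split}. So \eqref{eq:feas} and \eqref{eq:map} apply to every $\eps$-minimizer of $L_\lambda$. For $s<3/2$ we get $\ot_\lambda=\ot$ for all $\lambda\ge\lambda_0$, with $\lambda_0$ independent of the densities. The proof of Theorem \ref{thm:upper} uses neither convexity of $\Omega$ nor $d\ge2$, so the theorem holds on every compact domain, as in \cite{xiong}.
\end{remark}

\section{Extremal Examples}\label{sec:examples}
We show that the rates \eqref{eq:value} and \eqref{eq:map} are attained. In this section the cost is quadratic.

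\subsection{Construction details}
A translation and dilation of $\R^d$ preserves the kernel classes, and it changes the loss, $\lambda$ and the density bounds only by constant factors. We may therefore assume that $\Omega\supset B_{20d}$ and, in class (A), that $b_0\ge4$. Let $Q=[-1,1]^d$ and write $y=(y_1,y')$.

We use a perturbation that is concentrated at scale $1/n$ and annihilates polynomials of degree less than $n$. It is a modulated Jackson kernel. For $t=\sin\alpha$ with $|\alpha|\le\pi/2$, put
\[
w_n(t)=\cos\alpha\,\Big(\frac{\sin n\alpha}{n\sin\alpha}\Big)^4,\qquad\chi_n(t)=\cos6n\alpha.
\]
Directly from the definition,
\begin{equation}\label{eq:w}
0\le w_n(t)\le\min\{1,(n|t|)^{-4}\},\quad
w_n(\eta/n)\to\Big(\frac{\sin\eta}{\eta}\Big)^4,\quad\chi_n(\eta/n)\to\cos6\eta
\end{equation}
as $n\to\infty$. In particular $\int_{-1}^1w_n\asymp1/n$. Since $(\sin n\alpha/\sin\alpha)^2=\sum_{|j|<n}(n-|j|)e^{2ij\alpha}$, the function $w_n(\sin\alpha)\cos\alpha$ is an even trigonometric polynomial in $2\alpha$ of degree $2n-1$. Its coefficients are nonnegative and its value at $0$ is $1$. Hence
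\begin{equation}\label{eq:freq}
w_n(t)\chi_n(t)\,dt=\sum_{l=n+1}^{5n-1}a_l\cos(2l\alpha)\,d\alpha,\qquad a_l\ge0,\quad\sum a_l=1.
\end{equation}
It follows that $\int_{-1}^1t^jw_n\chi_n\,dt=0$ for $0\le j<n$, by parity for odd $j$ and by orthogonality for even $j$. Define
\[
\sigma_n=\sup_{\|f\|_\HH\le1}\int_{[-1,1]^{d-1}}\Big|\int_{-1}^1f(t,y')\,w_n(t)\chi_n(t)\,dt\Big|\,dy'.
\]

\begin{lemma}\label{lem:blind}
Let $k$ be of class (S) with $s>3/2$, (A) or (G). For each $\delta>0$ there is $C_1$ such that $n=\lceil C_1/h_\lambda\rceil$ satisfies $\lambda\sigma_n\le\delta n^{-2}$ for all large $\lambda$.
\end{lemma}
\begin{proof}
Let $E_n(\varphi)$ be the uniform distance on $[-1,1]$ from $\varphi$ to the polynomials of degree less than $n$. The inner integral in $\sigma_n$ is at most $Cn^{-1}E_n(f(\cdot,y'))$ in absolute value. By Taylor's theorem, $E_n(\varphi)\le\|\varphi^{(n)}\|_{L^\infty}/n!$.

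In class (S), split $\varphi\in H^s(\R)$ at the frequency $n/6$. The high part is bounded by $Cn^{1/2-s}\|\varphi\|_{H^s}$, and the $n$th derivative of the low part by $C(n/6)^n\|\varphi\|_{H^s}$. Since $n!\ge(n/e)^n$, we get $E_n(\varphi)\le Cn^{1/2-s}\|\varphi\|_{H^s}$. Plancherel's theorem gives $\int\|f(\cdot,y')\|_{H^s(\R)}^2\,dy'\le C\|f\|_\HH^2$. Thus
\[
\lambda n^2\sigma_n\le C\lambda n^{3/2-s}\le CC_1^{3/2-s},
\]
which is at most $\delta$ for large $C_1$.

In the other classes we use $|\partial_1^nf|^2\le\|f\|_\HH^2\int\xi_1^{2n}\Lambda\,d\xi$. This integral is at most $C(2n)!\,4^{-2n}$ in class (A) and $C^nn!$ in class (G). Hence $\sigma_n\le C2^{-n}$ and $\sigma_n\le C^n/\sqrt{n!}$, respectively. In both cases $C_1=3$ gives $\lambda n^2\sigma_n\to0$.
\end{proof}

\subsection{Sharpness for values and maps}
We construct two targets that the penalty can hardly distinguish but whose Brenier maps differ. This follows the pattern of Le Cam's two-point method in statistics. Thin regions also drive the examples of unstable Brenier maps in \cite{letrouit}.

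\begin{theorem}[Sharpness]\label{thm:lower}
Let $k$ be as in Lemma \ref{lem:blind}. There are $M_0,\kappa,\lambda_0>0$ with the following property. For every $1\le r\le\infty$ and $\lambda\ge\lambda_0$ there are densities $p,q$ of $L^r$ norm at most $M_0$ such that, with $\theta=1-1/r$,
\[
\ot(p,q)-\ot_\lambda(p,q)\ge W-V_\lambda\ge\kappa h_\lambda^{1+\theta}.
\]
Moreover, every $T\in\TT$ with $L_\lambda(T)\le\ot_\lambda(p,q)+\kappa h_\lambda^{1+\theta}$ satisfies
\[
\|T-T^\star\|_{L^2(p)}^2\ge\kappa h_\lambda^\theta.
\]
\end{theorem}
\begin{proof}
Let $\delta>0$ be a small constant, to be fixed in Step 3, and take $n$ from Lemma \ref{lem:blind}. The constants $C$ and $\gamma$ below do not depend on $\delta$, $n$ or $r$.

\emph{Step 1: the measures.} Let $\bar p$ be uniform on the slab $E=\{x\in Q:|x_2|\le1/n\}$. For $i=0,1$ define probability densities on $Q$ by
\[
\bar q_i(y)=Z_n^{-1}w_n(y_1)\big(1+i\,y_2\chi_n(y_1)\big),\qquad Z_n=2^{d-1}\int_{-1}^1w_n\asymp1/n.
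\]
Let $\mu$ be uniform on $Q'=Q+10d\,e_1$. With $m=n^{-\theta}$, set
\[
p=m\bar p+(1-m)\mu,\qquad q_i=m\bar q_i+(1-m)\mu.
\]
The probability densities $\bar p$ and $\bar q_i$ are bounded by $Cn$, so their $L^r$ norms are at most $Cn^\theta$. Hence $p,q_0,q_1$ have $L^r$ norm at most a constant $M_0$. Also
\begin{equation}\label{eq:close}
\|p\|_{L^\infty}\le Cmn,\qquad\lambda\,\mmd(q_0,q_1)\le\lambda m\sigma_n/Z_n\le C\delta m/n.
\end{equation}

\emph{Step 2: the Brenier maps differ.} Let $T_i$ be the Brenier map from $p$ to $q_i$. We claim that for some $\gamma>0$ and all large $n$,
\begin{equation}\label{eq:far}
\int_E|T_0-T_1|\,dp\ge\gamma m.
\end{equation}
Since $0\le c\le2d$ on $Q^2$, the problem for $(\bar p,\bar q_i)$ on $Q$ has an optimal pair of dual functions that are both at most $2d$. Extend both by zero to $Q'$. The pair remains admissible, because $c\ge2d$ between $Q$ and $Q'$. By duality, $T_i$ is the Brenier map from $\bar p$ to $\bar q_i$ on $E$ and the identity on $Q'$.

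By the product structure, $T_i$ fixes the last $d-2$ coordinates. In the first two coordinates write $x=(\xi_1,\xi_2/n)$ and $y=(\eta_1/n,\eta_2)$. Then $x\cdot y=\xi\cdot\eta/n$, so this change of variables preserves optimality. The source becomes uniform on $[-1,1]^2$. By \eqref{eq:w} and dominated convergence, the targets converge to probability measures $\tilde q_i$ on $\R\times[-1,1]$ with densities proportional to
\[
\Big(\frac{\sin\eta_1}{\eta_1}\Big)^4(1+i\,\eta_2\cos6\eta_1).
\]
These have finite second moments. Let $\nabla u_i$ be the Brenier maps onto them. By stability of optimal maps \cite[Corollary 5.23]{villani}, the rescaled maps converge in measure to $\nabla u_i$. Their second components are bounded by $1$ and are not changed by the rescaling. Therefore
\[
\liminf_{n\to\infty}\int_E|T_0-T_1|\,d\bar p\ge\frac14\int_{[-1,1]^2}|\partial_2u_0-\partial_2u_1|\,d\xi.
\]
Since $\tilde q_0$ is a product with uniform second factor, $\partial_2u_0=\xi_2$. If the right side vanished, $u_1-\xi_2^2/2$ would depend on $\xi_1$ alone, and $\tilde q_1$ would be a product measure. It is not, so \eqref{eq:far} holds.

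\emph{Step 3: the relaxed solutions nearly agree.} Let $F^i$ and $V^i$ denote $F_\lambda$ and $V_\lambda$ for the pair $(p,q_i)$. By \eqref{eq:close}, both $|F^0-F^1|$ and $|V^0-V^1|$ are at most $C\delta m/n$. Let $g$ be a maximizer in Lemma \ref{lem:dual} for $(p,q_0)$. By \eqref{eq:far} we can fix $i\in\{0,1\}$ with $\int_E|T_i-T_g|\,dp\ge\gamma m/2$. Set $q=q_i$, so that $T^\star=T_i$.

Suppose that $\pi\in\Pi(p)$ satisfies $F^i(\pi)\le V^i+\delta m/n$. Then
\[
\int D_g\,d\pi\le F^0(\pi)-V^0\le C\delta m/n.
\]
Lemma \ref{lem:gap} with exponent $\infty$, together with \eqref{eq:close}, gives $\int|y-T_g(x)|\,d\pi\le C\sqrt\delta\,m$. Fix $\delta$ so that $C\sqrt\delta\le\gamma/4$. We have shown that
\begin{equation}\label{eq:implies}
F^i(\pi)\le V^i+\delta m/n\quad\Longrightarrow\quad\int_{E\times\Omega}|y-T^\star(x)|\,d\pi\ge\gamma m/4.
\end{equation}

\emph{Step 4: conclusion.} The optimal plan violates the conclusion of \eqref{eq:implies}, so $W-V^i>\delta m/n$. Theorem \ref{thm:split} gives $\ot-\ot_\lambda\ge W-V^i$. Next let $L_\lambda(T)\le\ot_\lambda+\delta m/n$. By Theorem \ref{thm:split} and \eqref{eq:halves}, the plan $(\id,T)_\sharp p$ satisfies the hypothesis of \eqref{eq:implies}. Since $p(E)=m$, the Cauchy--Schwarz inequality gives $\|T-T^\star\|_{L^2(p)}^2\ge\gamma^2m/16$. Finally, $m=n^{-\theta}$ and $n\asymp1/h_\lambda$.
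\end{proof}

For $r=1$ the theorem says that the maps have no uniform rate of convergence, although the values do.

\begin{remark}
The diffeomorphism assumption of \cite{xiong} does not improve these uniform rates. Let $\Omega$ be a ball. For fixed $n$, mollify $p,q_0,q_1$ slightly and mix each with a small multiple of the uniform density. The $L^r$ bounds, \eqref{eq:close} and $p(E)\asymp m$ persist up to constants. So does \eqref{eq:far}, because stability and uniqueness of optimal plans force $(\id,T_0,T_1)_\sharp p$ to converge weakly under this approximation, and $p(\partial E)=0$. Steps 3 and 4 use nothing else. The densities are now smooth and positive on a ball, so their Brenier maps belong to $\TT$ \cite{caffarelli,urbas}.
\end{remark}

\subsection{A fixed pair and the critical order}
The preceding examples depend on $\lambda$. For bounded densities, a cube cut in two already attains the rate of the value.

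\begin{theorem}\label{thm:fixed}
Let $q$ be uniform on $Q$, and let $p$ be uniform on $\{1\le|x_1|\le2\}\times[-1,1]^{d-1}$.
\begin{itemize}
\item[(i)] If $k$ is as in Lemma \ref{lem:blind}, then $\ot(p,q)-\ot_\lambda(p,q)\asymp h_\lambda^2$ for large $\lambda$.
\item[(ii)] If $k$ is of class (S) with $s=3/2$, then for large $\lambda$,
\[
e^{-C\lambda^2}\le W-V_\lambda\le\ot(p,q)-\ot_\lambda(p,q)\le e^{-\lambda^2/C}.
\]
Moreover $\|T-T^\star\|_{L^2(p)}\ge e^{-C\lambda^2}$ whenever $L_\lambda(T)\le\ot_\lambda(p,q)+\frac12(W-V_\lambda)$.
\end{itemize}
\end{theorem}
\begin{proof}
The upper bounds follow from Theorem \ref{thm:upper}. By Theorem \ref{thm:split}, for the values it remains to bound $W-V_\lambda$ from below. The gradient of the convex function $\frac12|y|^2+|y_1|$ carries $q$ to $p$, so $W=\frac12$.

Let $U\in C^1([-1,1])$ be odd, with $U(1)=0$ and $|U'|\le1$. Then $\nu=(1-U'(y_1))\,q$ is a probability measure, and $y\mapsto y+(\operatorname{sgn}y_1-U(y_1))e_1$ carries $\nu$ to $p$. The cost of this map is $\frac12\int_0^1(1-U)^2(1-U')\,dt=\frac12\int_0^1(1-U)^2\,dt$. Hence
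\begin{equation}\label{eq:test}
W-V_\lambda\ge\int_0^1\Big(U-\frac{U^2}2\Big)dt-\lambda\,\mmd(\nu,q).
\end{equation}

For (i), take $U(t)=\int_0^tw_n\chi_n$, so that $\mmd(\nu,q)\le\sigma_n$. By \eqref{eq:freq},
\[
\int_0^1U\,dt=-\int_0^1t\,w_n\chi_n\,dt=\sum_l\frac{a_l}{4l^2-1}\ge\frac1{100n^2}.
\]
By \eqref{eq:w}, $|U(t)|\le\int_t^1w_n\le Cn^{-1}\min\{1,(nt)^{-3}\}$ on $(0,1]$, so $\int_0^1U^2\le Cn^{-3}$. Lemma \ref{lem:blind} with $\delta=1/400$ now gives $W-V_\lambda\ge1/(200n^2)$ for large $\lambda$, with $n\asymp1/h_\lambda$.

For (ii) we superpose many scales. Fix a smooth odd function $\zeta$ supported in $\{\frac12<|t|<1\}$, nonnegative for $t>0$, with $\int_0^1\zeta=1$. Put
\[
U(t)=b\sum_{j=1}^J2^j\zeta(2^jt),\qquad b=4^{-J}/\|\zeta'\|_{L^\infty}.
\]
The summands have disjoint supports, so $|U'|\le1$, and $0\le U\le1$ on $[0,1]$. The integral in \eqref{eq:test} is therefore at least $bJ/2$. From $|\hat\zeta(\xi)|\le C\min\{|\xi|,|\xi|^{-1}\}$ we get
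\[
|\hat U(\xi)|\le b\sum_{j=1}^J|\hat\zeta(2^{-j}\xi)|\le Cb\min\{1,2^J/|\xi|\}.
\]
Duality on each line parallel to $e_1$ then gives
\[
\mmd(\nu,q)^2\le C\|U'\|_{H^{-3/2}(\R)}^2\le C\int\frac{|\hat U(\xi)|^2}{1+|\xi|}\,d\xi\le Cb^2J.
\]
So $W-V_\lambda\ge b(J/2-C\lambda\sqrt J)$. Taking $J$ to be a large multiple of $\lambda^2$, rounded up, proves the lower bound.

Finally, a map $T$ as in (ii) satisfies $\int c(x,T(x))\,dp\le W-\frac12(W-V_\lambda)$, by \eqref{eq:halves} and Theorem \ref{thm:split}. Since $c$ is Lipschitz on $\Omega^2$, this forces $W-V_\lambda\le C\|T-T^\star\|_{L^2(p)}$.
\end{proof}

\subsection{The squared penalty}
The training losses in \cite{xiong,saito} use the squared MMD. Let $\widetilde\ot_\lambda$ be defined like $\ot_\lambda$, with each of the two MMD terms squared.

\begin{corollary}\label{cor:squared}
Let $1\le r\le\infty$, $\theta=1-1/r$, and let $M$ be sufficiently large. As $\lambda\to\infty$,
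\[
\sup_{\|p\|_{L^r},\|q\|_{L^r}\le M}\big[\ot(p,q)-\widetilde\ot_\lambda(p,q)\big]\asymp
\begin{cases}
\lambda^{-1}&\text{in class (S), }s<3/2,\\
\lambda^{-1}\log\lambda&\text{in class (S), }s=3/2,\\
\lambda^{-(1+\theta)/(2s-2+\theta)}&\text{in class (S), }s>3/2,\\
h_\lambda^{1+\theta}&\text{in classes (A) and (G).}
\end{cases}
\]
\end{corollary}
\begin{proof}
By Lemma \ref{lem:diffeo}, $\widetilde\ot_\lambda$ is again the sum of a forward value $\widetilde V_\lambda\le W$ and its backward version. We claim that for every $\tau>0$,
\begin{equation}\label{eq:compare}
\min\Big\{W-V_\tau,\frac{\tau^2}{4\lambda}\Big\}\le W-\widetilde V_\lambda\le W-V_\tau+\frac{\tau^2}{4\lambda}.
\end{equation}
The right inequality follows from $\lambda z^2\ge\tau z-\tau^2/(4\lambda)$. For the left one, let $\pi$ minimize $F_\tau$ and put $z=\mmd(\pi_2,q)$. If $z=0$, then $V_\tau=W$ and there is nothing to prove. Otherwise mix $\pi$ and an optimal plan with weights $t$ and $1-t$, where $t=\min\{1,\tau/(2\lambda z)\}$. This gives
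\[
W-\widetilde V_\lambda\ge t(W-V_\tau+\tau z)-\lambda t^2z^2\ge t(W-V_\tau)+t\tau z/2,
\]
and \eqref{eq:compare} follows.

Now insert the bounds on $W-V_\tau$ from Theorems \ref{thm:upper}, \ref{thm:lower} and \ref{thm:fixed}. For $s>3/2$ choose $\tau$ with $h_\tau^{1+\theta}=\tau^2/\lambda$. In classes (A) and (G) take $\tau=\lambda^{1/4}$ for the upper bound and $\tau=\lambda$ for the lower bound. For $s=3/2$ take $\tau^2$ to be a large, respectively small, multiple of $\log\lambda$. For $s<3/2$ take $\tau=\lambda_0$ for the upper bound. For the lower bound fix bounded densities $p\ne q$ and a small $\tau$, so that $V_\tau\le\tau\,\mmd(p,q)<W$.
\end{proof}

\section{Conclusions}\label{sec:conclusion}
The symmetric MMD relaxation resolves a transport problem down to a length $h_\lambda$ that is set by the kernel and the weight. This length determines the worst-case errors of both the value and the learned map. Rough kernels are exact at a finite weight. With a Gaussian kernel, accuracy $\eps$ in the value requires $\log\lambda$ of order $\eps^{-1/2}\log(1/\eps)$, even for a cube cut in two. Our results concern the population loss over all diffeomorphisms, and the lower bounds concern the quadratic cost. Sampling error, the error of a fixed network architecture, and the optimal constant in the exponent at $s=3/2$ are not addressed here.

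\end{document}
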